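# A Short Convergence Proof for Direct Search Using Filters and Bent Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Dennis, Price and Coope for direct search with continuously differentiable inequality constraints. Their algorithm and hypotheses are retained. The active constraint normals are linearly independent and their estimates are asymptotically exact. The frame directions are bounded and non-degenerate, the bending is asymptotically minimal, and the frame size tends to zero, with the envelope margins vanishing faster still. It is shown that, at each feasible cluster point of the envelope filtered centres near which the objective is Lipschitz, the Clarke derivative is non-negative along a set of generators of the tangent cone. The point is a Karush-Kuhn-Tucker point if the objective is strictly differentiable there. The proof rests on one estimate for steps pointing into the feasible region. A pigeonhole argument shows that there are infinitely many centres when the objective values are bounded below.

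**Keywords:** derivative free optimization, filter, bent frames, tangent cones, Clarke derivative

## 1. Introduction

A direct search method learns about its objective by sampling along finitely many directions. Near a curved boundary the most informative directions are tangential, and steps along them may leave the feasible region. A convergence proof must show that these steps can be repaired without losing the information they carry.

Yu and Li (1981) repair them by correction steps, and Lucidi et al. (2002) by projection onto the feasible set. Both methods keep their iterates feasible. Audet and Dennis (2004) admit infeasible iterates through a filter (Fletcher and Leyffer, 2002), but their fixed set of directions yields optimality conditions only for a related problem.

Dennis, Price and Coope (2004), henceforth DPC, combine a filter with the frames of Coope and Price (2000). Each frame is aligned with the nearby constraints and then bent towards the feasible region. Their main result, DPC Theorem 5.3, gives first order conditions at feasible cluster points. It is reached through six theorems and two corollaries. These bound a backtracked step away from zero, expand the constraints twice in terms of estimated gradients, and establish an alternative between the Clarke derivatives of the objective and of the constraint violation.

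Later work obtains stationarity from asymptotically dense directions (Audet and Dennis, 2006, 2009; Audet et al., 2026), or from models of a smooth objective (Larson et al., 2026). Those results concern other algorithms, and we know of no other proof of the DPC theorem.

The proof below passes to the limit before estimating anything, and then holds the bending parameter fixed. The errors in the estimated gradients drop out, and one inequality controls the backtracking search, the acceptance test and the amount of bending. No separate bound on the backtracked step is needed, nor any Clarke derivative of the constraint violation, and interior points need no separate treatment. The multipliers are obtained without Farkas' lemma. The three-case area argument by which DPC show that there are infinitely many frames is replaced by the pigeonhole principle.

Several ingredients are borrowed. The generators, the plan of showing that the bending vanishes, the comparison with a filter point, and the norm inequality which ends the proof of Theorem 4.1 come from DPC. All are proved here. Tilting a tangent direction towards an inward one is a classical device associated with the constraint qualification of Mangasarian and Fromovitz (1967). Theorem 4.1 is a variant of the hypertangent property used by Audet and Dennis (2006). The passage to the Clarke derivative follows Audet and Dennis (2003), and counting cells in objective space is familiar from Pareto archives (Laumanns et al., 2002).

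The problem is

$$\min_{x\in R^n} f(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad i=1,\dots,q, \tag{1}$$

where each $c_i$ is continuously differentiable and $f$ takes values in $R\cup\{+\infty\}$. The feasible region is $\Omega$. The constraint violation is $h(x)=\|[c(x)]_+\|_2$, where $[\,\cdot\,]_+$ is the componentwise positive part.

### 1.1. Filters

Write $y\preceq x$ if $f(y)\le f(x)$ and $h(y)\le h(x)$. If one of these inequalities is also strict, $y$ *dominates* $x$. The filter $\mathcal F^{(k)}$ at iteration $k$ is a finite set of points. It is updated by adding the new iterate, and possibly other sampled points, and then deleting all dominated points and all points with $h>h_{\max}$. By transitivity, once a point $x$ with $h(x)\le h_{\max}$ has been added, every later filter contains some $y\preceq x$.

Given margins $\epsilon^{(k)},\tau^{(k)}>0$, the *envelope* $\mathcal E^{(k)}$ consists of the points $x$ satisfying at least one of the following.

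- **E1:** $h(x)>0$, and some $y\in\mathcal F^{(k)}$ has $f(y)\le f(x)+\epsilon^{(k)}$ and $h(y)<h(x)+\tau^{(k)}$.
- **E2:** $h(x)=0$, and some $y\in\mathcal F^{(k)}$ has $f(y)\le f(x)+\epsilon^{(k)}$ and $h(y)=0$.
- **E3:** $h(x)>h_{\max}$, or else $h(x)=0$ and $f(x)=+\infty$.

DPC treat points with $h>h_{\max}$ as filtered, but do not list them in the envelope. Theorem 5.1 needs them there, since otherwise one such point could be accepted and discarded forever. The proof of the main result, Theorem 5.2, is valid under either convention.

## 2. The algorithm

The method is stated without its stopping test. Bent frames are defined in Section 4.

1. Set $k=m=1$. Choose $h_{\max}>0$, $\gamma>0$ and an initial point, and form $\mathcal F^{(1)}$.
2. Choose positive lower bounds $\underline\delta$, $\underline\epsilon$ and $\underline\tau$.
3. Choose a frame size $\delta^{(k)}\ge\underline\delta$ and margins $\epsilon^{(k)}\ge\underline\epsilon$, $\tau^{(k)}\ge\underline\tau$.
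4. By any finite process, find either
   - (a) an iterate $x^{(k)}\notin\mathcal E^{(k)}$; or
   - (b) an iterate $x^{(k)}$ which no member of $\mathcal F^{(k)}$ dominates, and a bent frame centred at $x^{(k)}$ which lies in $\mathcal E^{(k)}$. Record $z_m=x^{(k)}$.
5. Update the filter and increase $k$ by one. After (a), go to Step 3. After (b), increase $m$ by one and go to Step 2.

The points $z_m$ are the *envelope filtered centres*. A subscript $m$ on another quantity denotes its value in the iteration at which $z_m$ is recorded. Iteration indices are omitted when a single frame is being described.

**Assumption 2.1.** As $k\to\infty$, $\ \delta^{(k)}\to0$, $\ \epsilon^{(k)}/\delta^{(k)}\to0$ and $\tau^{(k)}/\delta^{(k)}\to0$.

Section 3 describes the unbent directions and their limits. Section 4 describes the bending and proves the one estimate required. The convergence results are in Section 5, and Section 6 concludes.

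## 3. Tangent cones and generators

**Assumption 3.1.** The gradients of the active constraints are linearly independent at each boundary point of $\Omega$.

Let $z^*$ be feasible, with active set $I=\{i:c_i(z^*)=0\}$. Under Assumption 3.1 the tangent cone, or cone of feasible directions, has the standard form

$$T(z^*)=\{v: v^T\nabla c_i(z^*)\le0\ \text{ for all } i\in I\}.$$

A finite set *generates* a cone if its non-negative linear combinations are exactly that cone. A *positive basis* of a subspace is a minimal set generating it. A positive basis of an $r$-dimensional space has at most $2r$ members (Davis, 1954).

### 3.1. Constructing the directions

At a frame centre $x_c$ the method selects a working set $W$ of constraints such that

$$h(x_c)\le\gamma\ \text{ and }\ c_i(x_c)\ge-\gamma\quad\Longrightarrow\quad i\in W. \tag{2}$$

Number the constraints so that $W=\{1,\dots,\ell\}$, and let $a_i$ be an estimate of $\nabla c_i(x_c)$ for $i\in W$. Let $e_1,\dots,e_n$ be the coordinate vectors. The method chooses an invertible matrix $S$ with

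$$S^Ta_i=e_i,\qquad i\in W, \tag{3}$$

and an ordered positive basis $\mathcal U$ for the span of $e_{\ell+1},\dots,e_n$. The unbent directions form the ordered set

$$\mathcal V=\{\pm Se_1,\dots,\pm Se_\ell\}\cup\{Su:u\in\mathcal U\}.$$

**Assumption 3.2.** The errors $\|a_i-\nabla c_i(x_c)\|$, $i\in W$, tend to zero as $k\to\infty$.

**Assumption 3.3.** The matrices $S$ and the members of the sets $\mathcal U$ are uniformly bounded. Along any subsequence with $W$ fixed, each limit of the matrices $S$ is invertible, and each limit of the sets $\mathcal U$, taken member by member, is a positive basis for the same subspace.

Assumption 3.3 combines DPC Assumptions 3.3 and 3.4. DPC phrase the bound on $S$ in terms of limits, and use it as a bound on the sequence.

### 3.2. Limits of the directions

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, and let $z^*$ be a feasible cluster point of $\{z_m\}$ with active set $I$. There is a subsequence along which $z_m\to z^*$, $W_m=\{1,\dots,\ell\}\supseteq I$ after renumbering, $S_m\to S^*$ and $\mathcal V_m\to\mathcal V^*$. The matrix $S^*$ is invertible,*

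$$(S^*)^T\nabla c_i(z^*)=e_i\quad\text{for all } i\in I, \tag{4}$$

*and $\mathcal G=\mathcal V^*\setminus\{S^*e_i:i\in I\}$ generates $T(z^*)$.*

**Proof:** Along a subsequence converging to $z^*$, condition (2) gives $I\subseteq W_m$ eventually. There are finitely many possibilities for the ordered set $W_m$ and for the size of $\mathcal U_m$, so both may be taken constant. Assumption 3.3 then supplies limits $S^*$ and $\mathcal U^*$ along a further subsequence. The limit of (3) is (4), whence

$$T(z^*)=S^*\{p\in R^n:p_i\le0\ \text{ for all } i\in I\}. \tag{5}$$

The cone in braces is generated by $-e_i$ for $i\in I$, by $\pm e_i$ for the other $i\le\ell$, and by $\mathcal U^*$. The images of these vectors under $S^*$ form $\mathcal G$. □

## 4. Bent frames

Let $w=-S(e_1+\dots+e_\ell)$, so that $w=0$ if $W$ is empty. For a fixed $\rho\in(0,1)$, a backtracking search takes $\lambda$ to be the first of $1,\rho,\rho^2,\dots$ for which

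$$h(x_c+\delta\lambda w)\le h(x_c). \tag{6}$$

If the search fails, it is repeated with better gradient estimates. We use only the fact that $\lambda=1$ is tried first.

A number $\alpha\in[0,1]$ is *admissible* for $v\in\mathcal V$ if the bent direction $b=(1-\alpha)v+\alpha\lambda w$ satisfies

$$h(x_c+\delta b)\le\max\{h(x_c)-\tau,\ h(x_c+\delta\lambda w)\}. \tag{7}$$

The admissible numbers form a closed set containing $1$, and so there is a least one, $\beta(v)$. The method selects an admissible $\alpha(v)$ for each $v\in\mathcal V$. The resulting points $x_c+\delta b$ form the *bent frame* centred at $x_c$.

**Assumption 4.1.** As $k\to\infty$, $\ \max_{v\in\mathcal V}|\alpha(v)-\beta(v)|\to0$.

Call $d$ *inward* at $z^*\in\Omega$ if $d^T\nabla c_i(z^*)<0$ for all $i\in I$. When no constraint is active, every vector is inward.

**Theorem 4.1.** *Let $z_m\to z^*\in\Omega$, and let $d_m\to d$ with $d$ inward at $z^*$. Let $\delta_m,\tau_m>0$ satisfy $\delta_m\to0$ and $\tau_m/\delta_m\to0$. Then, for all large $m$,*

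$$h(z_m+\delta_md_m)\le[h(z_m)-\tau_m]_+.$$

**Proof:** Put $x_m=z_m+\delta_md_m$. For $i\notin I$, continuity gives $c_i(x_m)<0$ eventually. For $i\in I$, the mean value theorem gives

$$\frac{c_i(x_m)-c_i(z_m)+\tau_m}{\delta_m}\to d^T\nabla c_i(z^*)<0.$$

So, for large $m$, every constraint violated at $x_m$ satisfies $c_i(z_m)\ge c_i(x_m)+\tau_m$. If $h(x_m)=0$ there is nothing to prove. Otherwise, since $c_i(x_m)\le h(x_m)$, we have componentwise

$$[c(z_m)]_+\ge\Big(1+\frac{\tau_m}{h(x_m)}\Big)[c(x_m)]_+.$$

Taking norms gives $h(z_m)\ge h(x_m)+\tau_m$. □

## 5. Convergence results

For $f$ Lipschitz near $z$, the derivative of Clarke (1990) is

$$f^\circ(z;v)=\limsup_{y\to z,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t}.$$

The function $f$ is *strictly differentiable* at $z$ if it is finite near $z$ and

$$f(x)-f(y)=(x-y)^T\nabla f(z)+o(\|x-y\|)\quad\text{as } x,y\to z.$$

In that case $f$ is Lipschitz near $z$ and $f^\circ(z;v)=v^T\nabla f(z)$.

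**Theorem 5.1.** *If the values $f(x^{(k)})$ are bounded below, then the sequence $\{z_m\}$ is infinite.*

**Proof:** Suppose not. From some point on, every iteration has outcome (a), and $\underline\epsilon$ and $\underline\tau$ are fixed. Label each of these iterates $x$ with the integer $\lceil h(x)/\underline\tau\rceil$. Since $h(x)\le h_{\max}$, some label occurs infinitely often.

Let $x^{(j)}$ and $x^{(k)}$ carry this label, with $j<k$, and take $y\in\mathcal F^{(k)}$ with $y\preceq x^{(j)}$. If the label is zero, then $y$ and $x^{(k)}$ are both feasible. If not, then $x^{(k)}$ is infeasible and $h(y)\le h(x^{(j)})<h(x^{(k)})+\tau^{(k)}$. As $x^{(k)}$ satisfies neither E1 nor E2, in both cases

$$f(x^{(k)})+\underline\epsilon<f(y)\le f(x^{(j)}).$$

Thus the values of $f$ at iterates with this label are finite after the first, and decrease by more than $\underline\epsilon$ each time. This contradicts the lower bound. □

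If the iterates also lie in a compact set, as DPC assume, then $\{z_m\}$ has cluster points. The next theorem is their main result.

**Theorem 5.2.** *Let Assumptions 2.1, 3.1–3.3 and 4.1 hold. Let $z^*$ be a feasible cluster point of $\{z_m\}$ near which $f$ is Lipschitz. Then*

1. *$T(z^*)$ has a set of generators $\mathcal G$ such that $f^\circ(z^*;v)\ge0$ for all $v\in\mathcal G$; and*
2. *if $f$ is strictly differentiable at $z^*$, then $v^T\nabla f(z^*)\ge0$ for all $v\in T(z^*)$, and $z^*$ is a Karush-Kuhn-Tucker point of (1).*

**Proof:** Take the subsequence and the set $\mathcal G$ of Theorem 3.1. Fix $v\in\mathcal G$, and let $v_m\in\mathcal V_m$ be the corresponding directions, so that $v_m\to v$. Write $\alpha_m=\alpha(v_m)$ and $\beta_m=\beta(v_m)$, and let $b_m$ be the bent direction selected for $v_m$.

*The bending vanishes.* We have $w_m\to w^*=-S^*(e_1+\dots+e_\ell)$, and $w^*$ is inward by (4). Since $v\in T(z^*)$, the vector $(1-\theta)v+\theta w^*$ is inward for every $\theta\in(0,1]$. For each fixed $\theta\in(0,1]$, Theorem 4.1 therefore gives

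$$h\big(z_m+\delta_m((1-\theta)v_m+\theta w_m)\big)\le[h(z_m)-\tau_m]_+\quad\text{for all large } m. \tag{8}$$

The case $\theta=1$ shows that, for large $m$, test (6) accepts $\lambda_m=1$. As $h\ge0$, it also shows that the right side of (7) equals $[h(z_m)-\tau_m]_+$. Hence (8) says exactly that each fixed $\theta$ is admissible for $v_m$ when $m$ is large. So $\beta_m\to0$. Assumption 4.1 gives $\alpha_m\to0$, and thus $b_m\to v$.

*The frame point gives no sufficient decrease.* Put $x_m=z_m+\delta_mb_m$. For large $m$, the value $f(x_m)$ is finite, and (7) gives

$$h(x_m)\le[h(z_m)-\tau_m]_+\le h_{\max}.$$

The point $x_m$ lies in the envelope, so it must satisfy E1 or E2. Thus some filter point $y$ has $f(y)\le f(x_m)+\epsilon_m$, and either $h(y)<h(x_m)+\tau_m\le h(z_m)$ or $h(y)=0$. In both cases $h(y)\le h(z_m)$. Since $y$ does not dominate $z_m$,

$$f(z_m)\le f(y)\le f(x_m)+\epsilon_m.$$

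*Passage to the limit.* If $M$ is a Lipschitz constant for $f$ near $z^*$, then for large $m$

$$\frac{f(z_m+\delta_mv)-f(z_m)}{\delta_m}\ge-\frac{\epsilon_m}{\delta_m}-M\|b_m-v\|.$$

The right side tends to zero, so $f^\circ(z^*;v)\ge0$. This proves part 1.

Under strict differentiability, $v^T\nabla f(z^*)\ge0$ holds on $\mathcal G$, and hence on $T(z^*)$. Put $\mu=-(S^*)^T\nabla f(z^*)$. By (5), $\mu_i\ge0$ for $i\in I$ and $\mu_i=0$ otherwise. By (4),

$$(S^*)^T\Big(\nabla f(z^*)+\sum_{i\in I}\mu_i\nabla c_i(z^*)\Big)=-\mu+\mu=0.$$

As $S^*$ is invertible, the $\mu_i$, $i\in I$, are Karush-Kuhn-Tucker multipliers. □

DPC allow the bending to be skipped at centres where $h>\gamma$ or where every $c_i<-\gamma$. Theorem 5.2 covers this option too. Along a subsequence converging to a feasible $z^*$, only the second case can occur infinitely often. Then no constraint is active at $z^*$, so $\alpha=0$ is eventually admissible and the unbent frames obey the rules of Section 4.

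DPC state the Lipschitz hypothesis in their Theorem 5.2, on which their main result depends. It cannot be omitted, even if $f^\circ$ is defined by the same formula for general $f$. In the variables $(s,t)$, take $f=-s+2\sqrt{|t|}$ and $c_1=s^2-t$. The origin is a global solution and can serve as every centre. Each set of generators of $T(0)=\{t\ge0\}$ contains a positive multiple of $e_1$, yet $f^\circ(0;e_1)=-1$.

## 6. Summary

The convergence theorem of DPC has been derived under its original hypotheses from the single inequality (8). At $\theta=1$ this inequality settles the backtracking search and simplifies the acceptance test. For small $\theta$ it shows that the bending vanishes. One comparison with a filter point then gives the sign of the Clarke derivative. As in DPC, feasibility of the cluster point is a hypothesis.

Two extensions require no further work. First, $h$ may be defined with any $p$-norm, $1\le p\le\infty$, because Theorem 4.1 uses only that the norm is monotone and bounds each component.

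Second, Assumption 4.1 serves only to give $\alpha_m\to0$, so it may be replaced by a halving rule. At iteration $k$, try $\alpha=1,\frac12,\dots,2^{-k}$ in turn, stop at the first inadmissible value, and keep the last admissible one. By (8), for directions tending to a member of $\mathcal G$, any fixed number of these trials eventually succeed, and so $\alpha_m\to0$. This rule needs at most $k+1$ trials per direction, compared with up to $2^k+1$ for the example rule in DPC.
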